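# On the dimension of tight approximate linear programming relaxations for the traveling salesman problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Approximate linear programming* (ALP) bounds the *traveling salesman problem* (TSP) by restricting the cost-to-go function of the Bellman-Held-Karp dynamic program to the span of some basis functions. We study how many basis functions a tight bound requires. If the basis is independent of the costs and the bound is tight for all asymmetric instances with $n$ cities and a depot, the answer is $\Theta(n2^n)$. No choice of basis saves more than a constant factor over the full table of states. For symmetric metric costs, $2^{n-O(\sqrt n)}$ basis functions are required, even if the ALP is combined with any fixed level of the *branch-cut-and-price* (BCP) family. We also let the basis depend on the costs through a limited number of bits. Tightness for symmetric metric costs still requires $2^{n-o(n)}$ basis functions with $o(n\log n)$ bits, and $2^{\Omega(n)}$ with $\varepsilon n^2$ bits for a small constant $\varepsilon>0$. None of these results uses a complexity assumption.

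## 1 Introduction

The *traveling salesman problem* (TSP) asks for a cheapest closed route through a set of cities. It is also a standard example of the curse of dimensionality. The *dynamic program* (DP) of Bellman [3] and Held and Karp [13] solves it exactly, but stores a number for every combination of a current city and a set of unvisited cities.

We work in the complete directed graph on $\{0\}\cup N$, where $N:=\{1,\dots,n\}$ and $0$ is the *depot*. Arc $ij$ has cost $c_{ij}$, and $z^*(c)$ is the cost of an optimal tour. An instance is *symmetric* if $c_{ij}=c_{ji}$, and *metric* if its costs are non-negative and obey the triangle inequality. We identify singletons with their elements, and logarithms have base 2. Writing $\delta^+(U)$ and $\delta^-(U)$ for the arcs leaving and entering $U$, the Held-Karp bound $z_{HK}(c)$ [14] is the minimum of $cx$ over

$$P_{HK}:=\{x\ge 0:\ x(\delta^+(i))=x(\delta^-(i))=1\ \ \forall i,\quad x(\delta^+(U))\ge 1\ \ \forall\, \emptyset\ne U\subseteq N\}.$$

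*Approximate linear programming* (ALP) [5, 20] replaces the table of a DP by a linear combination of basis functions, and chooses the coefficients to obtain the best valid bound. Toriello [21] used it to define a hierarchy of TSP bounds. Fukasawa, Barboza and Toriello [9] proved that the first level equals $z_{HK}$, that the last level is tight, and that the hierarchy is incomparable with the bounds of *branch-cut-and-price* (BCP) [10]. They proposed studying richer approximations, combinations of ALP with BCP, and symmetric costs.

The last level is tight because its basis spans the entire DP table, so it compresses nothing. This leaves open whether a better basis could be both tight and small. We show that it cannot, however the basis functions are defined and however hard they are to compute. Our main results are the following.

i) A cost-independent basis that is tight for all asymmetric instances, or just for those with costs in $\{1,2\}$, has at least $(2^{-10}-o(1))\,n2^{n-1}$ elements. The DP has $n2^{n-1}+2$ states, so the last level of the hierarchy has optimal size up to a constant factor (Theorem 4).

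ii) A cost-independent basis that is tight for all symmetric metric instances has at least $2^{n-O(\sqrt n)}$ elements. This remains true when the ALP is intersected with any fixed level of the BCP family (Theorems 10 and 11).

iii) Suppose the basis is selected after seeing the costs, from a fixed library of $M$ bases. Tightness for symmetric metric instances requires $2^{n-o(n)}$ elements if $\log M=o(n\log n)$, and $2^{\Omega(n)}$ elements if $\log M\le\varepsilon n^2$ for a small constant $\varepsilon$. Without the triangle inequality, libraries with $\log M\le n^{2-\eta}$ and at most $2^{n^{1-\eta}}$ elements per basis give no finite approximation ratio, for any fixed $\eta>0$ and large $n$ (Theorems 10 and 12).

The closest earlier lower bounds concern other models. Jerrum and Snir [15] showed that the DP is essentially optimal among min-plus circuits, and Fiorini and Pashkovich [7] proved an $\Omega(2^{n/4}/\sqrt n)$ bound for shortest path formulations of the symmetric TSP polytope. General extended formulations need size $2^{\Omega(n)}$ [6, 18], and Pelleriti and Pokutta [17] recently extended this to approximate and semidefinite formulations. Those bounds count inequalities and treat equations as free. The primal of an ALP has exponentially many inequalities for every basis, and one *equation* per basis function, so they do not limit the size of the basis. Allender et al. [1] showed, under a complexity assumption, that certain factored Markov decision processes have no succinct value functions.

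A tight ALP need not reproduce the true cost-to-go. It is forced to agree with it only at states visited by optimal tours, and a generic instance has just $n+2$ of these. We construct instances in which a constant fraction of all states lie on optimal tours, and the cost-to-go on those states is a prescribed conjunction. The main ingredient is a dense digraph in which deleting any one of many cities removes an obstruction to Hamiltonicity. This resembles the hypohamiltonian digraphs used to construct facets in [12].

Section 2 defines the relaxations. Section 3 proves the bound for asymmetric costs, and Section 4 treats symmetric costs and the combination with BCP. Section 5 considers large libraries, and Section 6 closes with open questions.

## 2 Preliminaries

### 2.1 Approximate Linear Programming Bounds

A DP state $(i,U)$ records the current city $i$ and the set $U$ of cities still to be visited. The state space is

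$$\mathcal S:=\{(i,U): i\in N,\ U\subseteq N\setminus i\}\cup\{(0,N),(0,\emptyset)\}.$$

An action moves from $(i,U)$ to $(j,U\setminus j)$ along arc $ij$, where $j\in U$, or from $(i,\emptyset)$ to $(0,\emptyset)$ along arc $i0$. Tours correspond to paths from $(0,N)$ to $(0,\emptyset)$. The *cost-to-go* $J_c(s)$ is the cost of a cheapest path from $s$ to $(0,\emptyset)$. It is an optimal solution of

$$\max\ \{y_{0,N}-y_{0,\emptyset}:\ y_s-y_{s'}\le c_{ij}\ \text{ for each action from $s$ to $s'$ along an arc } ij\}. \tag{1}$$

**Definition 1.** An *architecture* is a linear subspace $\Phi\subseteq\mathbb R^{\mathcal S}$. Its ALP bound $z_\Phi(c)$ is the value of (1) with the added constraint $y\in\Phi$. It is *tight* for $c$ if $z_\Phi(c)=z^*(c)$. An *$(M,d)$-library* is a set of at most $M$ architectures, each of dimension at most $d$. A library is tight for $c$ if one of its members is.

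The dimension of $\Phi$ is the number of basis functions. An $(M,d)$-library models any procedure that examines the costs, with unlimited computation, and determines its basis from a summary of $\log M$ bits.

The linear programming dual of the ALP is the *relaxed primal*. It has a non-negative flow variable for each action. In place of flow balance at every state, it has one equation for each basis function $\phi$, namely the sum of the balance equations with multipliers $\phi_s$. Summing the flow over the actions that use each arc maps its feasible region to a polyhedron $P_\Phi$. This polyhedron contains all tours, and $z_\Phi(c)=\min\{cx:x\in P_\Phi\}$.

The *affine architecture* $\Phi_0$ consists of the functions with $y_{i,U}=\pi_{i,\emptyset}+\sum_{k\in U}\pi_{i,k}$ for $i\in N$.

**Lemma 2** ([9, 21]). *For all real costs, $z_{\Phi_0}(c)=z_{HK}(c)$.*

Call a state *critical* if an optimal tour passes through it. We use the following form of complementary slackness.

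**Lemma 3.** *If $y$ is feasible for (1) with objective value $z^*(c)-\delta$, then every critical state $s$ satisfies*

$$J_c(s)-\delta\ \le\ y_s-y_{0,\emptyset}\ \le\ J_c(s).$$

*Proof.* Take an optimal tour through $s$. Summing the constraints after $s$ gives $y_s-y_{0,\emptyset}\le J_c(s)$. Summing those before $s$ gives $y_{0,N}-y_s\le z^*(c)-J_c(s)$. □

We record two further facts. First, let $c+\Lambda$ be the instance obtained by adding $\Lambda$ to every cost. It has the same critical states as $c$, and

$$J_{c+\Lambda}(i,U)=J_c(i,U)+\Lambda(|U|+1),\qquad i\in N. \tag{2}$$

If $0\le c\le\Lambda$, then $c+\Lambda$ is metric. Second, for a finite set $Z$, the $2^{|Z|}$ *conjunctions*

$$e_R(W):=\mathbb 1_{\{R\subseteq W\}},\qquad R\subseteq Z,$$

are linearly independent functions of $W\subseteq Z$. Indeed, their matrix is triangular with unit diagonal when the sets are ordered by size.

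### 2.2 Branch-Cut-and-Price

An *$n$-path* is a walk with $n+1$ arcs that meets the depot exactly at its two ends. For $1\le t\le n$, it is *$t$-cycle-free* if every $t+1$ consecutive vertices are distinct. Let $Q_t$ be the convex hull of the arc-count vectors of these walks. The bound $\mathrm{BCP}_t$ of [9] minimizes $cx$ over $Q_t\cap P_{HK}$. We combine it with an ALP by setting

$$z_{\Phi,t}(c):=\min\{cx: x\in P_\Phi\cap Q_t\cap P_{HK}\}.$$

This bound is at least as strong as each of the two.

## 3 On the dimension of tight architectures

This section determines the least dimension of a tight architecture up to a constant factor.

**Theorem 4.** *Let $n\ge 12$. If $\Phi$ is tight for every asymmetric instance with costs in $\{1,2\}$, then*

$$\dim\Phi\ \ge\ (n-10)(2^{n-11}-1)-1.$$

*Hence the least dimension of an architecture that is tight for all instances is $\Theta(n2^n)$.*

Reserve ten cities $b,a_1,u_1,v_1,a_2,u_2,v_2,g,f,w$, and let $Z$ be the other $m:=n-10$ cities of $N$. We only examine the states

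$$s(i,W):=(i,\ W\cup\{g,f,w\}),\qquad i\in Z,\ W\subseteq Z\setminus i.$$

Fix $j\in Z$ and a non-empty set $R=\{r_1,\dots,r_k\}\subseteq Z\setminus j$, and let $D:=Z\setminus(R\cup j)$. Extend the sequence by $r_{-1}:=f$ and $r_0:=w$. Of $r_{k+1}$ and $r_{k+2}$, let the one with even index be $w$ and the one with odd index be the depot. The digraph $H(j,R)$ has the following arcs, with loops omitted.

- *Ladder arcs:* $r_pr_q$ for $-1\le p\le k$ and $p+2\le q\le k+2$.
- *Pool arcs:* all arcs from $D\cup\{0,g\}$ to $D\cup\{b,f\}$.
- *Switch arcs:* $ba_1$, $v_1a_2$, $v_2j$, and both directions of $a_1u_1$, $u_1v_1$, $a_2u_2$, $u_2v_2$.
- *Detour arcs:* all arcs from $Z$ to $\{j,g,v_1,v_2\}$, from $D$ to $R$, from $a_1$ to $R\cup v_2$, and from $a_2$ to $Z$.

Ladder arcs never join consecutive indices. Two paths that cover the whole ladder must therefore take the odd and the even indices respectively, and the even path closes into a subtour at $w$. If even one city of $R$ is missing, the two paths can exchange parities there. The next two lemmas make this precise.

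**Lemma 5.** *$H(j,R)$ has no Hamiltonian cycle.*

*Proof.* Suppose it has one. The only arc leaving $b$ is $ba_1$, so the cycle uses it. The only neighbors of $u_1$ are $a_1$ and $v_1$. Since $a_1$ is entered from $b$, the cycle continues $a_1,u_1,v_1$. The only remaining arc out of $v_1$ is $v_1a_2$, and in the same way the cycle continues $a_2,u_2,v_2$. So it uses no detour arc leaving $a_1$ or $a_2$.

It follows that the $|D|+2$ cities of $D\cup\{b,f\}$ are all entered by pool arcs. Their predecessors exhaust $D\cup\{0,g\}$, so the cycle uses no arc from $D$ to $R$.

Consequently, each of $r_1,\dots,r_{k+2}$ is entered by a ladder arc. The predecessor of $r_q$ is one of $r_{-1},\dots,r_{q-2}$. By induction on $q$, the cities $r_{-1},\dots,r_{q-3}$ already precede $r_1,\dots,r_{q-1}$, so the predecessor of $r_q$ is $r_{q-2}$. The cycle thus contains the closed walk $w=r_0,r_2,\dots,w$. This walk misses the depot, a contradiction. □

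Let $c$ be $0$ on the arcs of $H(j,R)$ and $1$ on all other arcs.

**Lemma 6.** *Every state $s(i,W)$ is critical for $c$, and*

$$J_c(s(i,W))=\mathbb 1_{\{i=j\}}\,e_R(W). \tag{3}$$

*Proof.* Let $\overline W:=Z\setminus(W\cup i)$. In the paths below, a set stands for the list of its cities, which may be empty. Subsets of $R$ are listed by increasing index. Let $R_{\rm odd}$ and $R_{\rm even}$ be the cities of $R$ with odd and even index.

We first reach the state. The path

$$0,\ \overline W\cap D,\ b,\ \overline W\cap R_{\rm odd},\ \overline W\cap\{j\},\ v_1,u_1,a_1,\ \overline W\cap R_{\rm even},\ v_2,u_2,a_2,\ i$$

ends in $s(i,W)$. All its arcs belong to $H(j,R)$ except the one leaving $b$, so it costs $1$. If $i=j$ and $R\subseteq W$, then $\overline W\subseteq D$, and we can instead reach $s(i,W)$ at cost $0$ by

$$0,\ \overline W,\ b,\ a_1,u_1,v_1,\ a_2,u_2,v_2,\ j.$$

We next complete the tour. Suppose some $r_\ell\in R$ is not in $W$. Let $X$ consist of the cities $r_p\in W\cap R$ for which $p<\ell$ is odd or $p>\ell$ is even. Let $Y:=(W\cap R)\setminus X$, and consider

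$$i,\ W\cap\{j\},\ g,\ W\cap D,\ f,\ X,\ w,\ Y,\ 0.$$

The indices along $f,X,w$ increase from $-1$ to the even final index. Those along $w,Y,0$ increase from $0$ to the odd final index. In both lists, successive indices have equal parity or lie on opposite sides of $\ell$, so they differ by at least two. This completion therefore costs $0$.

Suppose instead that $R\subseteq W$. Move from $i$ to $r_1$, and use the previous completion from $s(r_1,W\setminus r_1)$. If $i\ne j$, then $i\in D$ and the first arc costs $0$. If $i=j$, it costs $1$.

In every case we have a tour of cost $1$ through $s(i,W)$, whose part after that state costs the right-hand side of (3). By Lemma 5, this tour is optimal. □

*Proof of Theorem 4.* Consider the functions $(i,W)\mapsto y_{s(i,W)}-y_{0,\emptyset}$ for $y\in\Phi$, together with the function $(i,W)\mapsto|W|+4$. They span a space of dimension at most $\dim\Phi+1$.

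For each pair $(j,R)$, the instance $c+1$ has costs in $\{1,2\}$, so $\Phi$ is tight for it. By Lemmas 3 and 6 and equation (2), our space contains the function in (3). Functions with different $j$ have disjoint supports, and those with the same $j$ are distinct conjunctions. These $m(2^{m-1}-1)$ functions are thus linearly independent, which gives the lower bound. For the upper bound, take $\Phi=\mathbb R^{\mathcal S}$. □

In primal terms, the flow balance equations of the DP cannot be aggregated into $o(n2^n)$ equations without enlarging the projection beyond the convex hull of tours.

## 4 Symmetric costs

The ladder relies on the directions of its arcs. The usual reductions to the symmetric TSP at least double the number of cities, which would halve the exponent. We give a different construction that reserves only $O(\sqrt n)$ cities.

### 4.1 Paths with side constraints

We describe instances as path problems with logical conditions. A *formula* is a conjunction of clauses and of conditions of the form "exactly one of these literals is true". Its *size* is its number of literal occurrences. By introducing a variable for each gate, a formula of size $O(k)$ can express a Boolean circuit with $k$ gates of fan-in two.

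**Definition 7.** A *scheme* consists of the following data.

- A simple undirected graph $G$ with non-negative integer edge weights and three distinct vertices $o,*,o'$. Some of the other vertices are declared *optional*.
- An *early* formula and a *late* formula. A variable that occurs in both is *shared*. Every other variable has a non-negative integer weight, zero unless stated, and may be *attached* to an edge or to an optional vertex.

Each optional vertex has exactly one attached variable, and each edge has at most one. Such a vertex or edge is called early or late according to the formula containing its variable. The size of the scheme is the total size of its formulas.

A *solution* is an $o$-$o'$ path through all non-optional vertices, together with an assignment satisfying both formulas. Each attached variable must be true exactly when its edge or vertex is on the path. The *weight* of a solution is that of its path plus that of its true variables. A solution is *ordered* if the early edges and vertices on its path precede $*$ and the late ones follow $*$. Its *late weight* is the weight of the path after $*$ plus that of the true variables of the late formula.

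The next lemma turns a scheme into a TSP instance while keeping track of the DP state at $*$. It uses the exclusive-or gadget of Garey, Johnson and Tarjan [11].

**Lemma 8.** *There is a constant $C_0$ with the following property. Take a scheme of size at most $\ell$ whose solutions have minimum weight $w^*$. Take disjoint sets of new cities $E$ and $L$, each of size at least $C_0\ell$, and $X_\xi$, of size 12, for each shared variable $\xi$. There is a symmetric instance $c$ on these cities, the vertices of $G$ and the depot, such that:*

*i) $z^*(c)=w^*$, and each cost is $0$, $w^*$ or a weight of the scheme.*

*ii) For each ordered solution of weight $w^*$, the state $(*,U)$ is critical and its cost-to-go is the late weight. Here $U$ consists of $L$, all late optional vertices, the non-optional vertices that follow $*$, and the sets $X_\xi$ with $\xi$ false.*

*Proof.* We first eliminate clauses. Replace $l_1\vee\dots\vee l_k$ by the conditions "exactly one of $\alpha_1,\dots,\alpha_k$" and, for each $i$, "exactly one of $\alpha_i,\neg l_i,\alpha_i'$", where $\alpha_i,\alpha'_i$ are new variables. These conditions can be met exactly when the clause holds.

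For each of the two formulas we build *stations*, each with two new vertices.

- For a variable $\xi$, the two vertices are joined by parallel edges labeled $\xi$ and $\neg\xi$. The first carries the weight of $\xi$.
- For a condition, they are joined by one edge for each of its literals.
- For an optional vertex whose variable is in this formula, they are joined by a *direct* edge, and both are also joined to the optional vertex.

Connect the early stations in series from the depot to $o$, and the late stations in series from $o'$ to the depot. Each connection is a path with at least one interior vertex. All other new edges have weight zero.

A Hamiltonian cycle of this multigraph uses every connection, since the interior vertices have degree two. It therefore crosses each station by exactly one edge, or through the station's optional vertex. The rest of the cycle is an $o$-$o'$ path in $G$ through all remaining vertices.

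Now form the following pairs of edges.

- Pair the edge of a literal $l$ in a condition's station with the edge $\neg l$ in the variable's station for the same formula.
- For an attached variable $\xi$, pair the edge $\neg\xi$ with the attached edge of $G$, or with the direct edge of the attached vertex.
- For a shared variable $\xi$, pair the early edge $\xi$ with the late edge $\neg\xi$.

The Hamiltonian cycles that use exactly one edge of each pair correspond to the solutions of the scheme, with the same weights.

To enforce the pairs, subdivide each edge with four consecutive new vertices for every pair containing it, and put its weight on its first piece. For a pair with subdividing vertices $p_1,\dots,p_4$ and $q_1,\dots,q_4$, join each $p_i$ to $q_i$ through a new vertex of degree two. The resulting graph is simple.

A Hamiltonian cycle uses all these rungs, and hence exactly one piece at each subdividing vertex. The pieces it takes along a subdivided edge thus alternate. They include both end pieces, in which case we say the edge is used, or neither. If both edges of a pair are used, the pieces $p_2p_3$ and $q_2q_3$ close a subtour with two rungs. If neither is used, $p_1p_2$ and $q_1q_2$ do. If exactly one is used, the cycle visits the pair's twelve vertices consecutively on its way along that edge. Conversely, a cycle of the multigraph that uses exactly one edge of each pair expands in this way to a Hamiltonian cycle.

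Let $X_\xi$ be the twelve vertices of the pair that links the two stations of a shared variable $\xi$. Assign the other new vertices to $E$ or $L$ according to their formula. There are $O(\ell)$ of them, and we lengthen connections until $E$ and $L$ have the prescribed sizes. Give every missing edge cost $w^*$. A tour using such an edge costs at least $w^*$, so (i) holds.

For (ii), traverse the tour of an ordered solution starting with the early stations. Every early optional vertex precedes $*$, whether it is visited in $G$ or at its station, and so does every vertex of $E$. Likewise, the late optional vertices and $L$ follow $*$. The set $X_\xi$ follows $*$ exactly when $\xi$ is false. The tour is optimal, and its part after $*$ costs the late weight. □

### 4.2 Symmetry saves at most a factor $2^{O(\sqrt n)}$

We now build instances that contain $r$ arbitrary conjunctions at once. The case $r=1$ suffices for a single architecture. The parameter $t$ is needed only in Section 4.3.

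**Proposition 9.** *There is an integer constant $C_1$ with the following property. Let $r\ge1$, $t\ge0$ and $K:=\lceil\sqrt n\rceil$, and suppose $m:=n-t-C_1r(K+2^r)\ge1$. Then there are a set $Z$ of $m$ cities, a city $*\notin Z$, and sets $L_1,\dots,L_r\subseteq N\setminus(Z\cup *)$ such that, for all $R_1,\dots,R_r\subseteq Z$, some symmetric metric instance $c$ satisfies*

$$J_c(*,W\cup L_a)=e_{R_a}(W)+\Lambda|W|+\Lambda',\qquad W\subseteq Z,\ a=1,\dots,r, \tag{4}$$

*for constants $\Lambda,\Lambda'$. Each of these states lies on an optimal tour, and these tours all visit the same sequence of $t$ cities immediately before $*$.*

*Proof.* Partition $Z$ into at most $2^r$ classes according to membership in $R_1,\dots,R_r$. Split each class into as few *groups* of at most $K$ cities as possible. After adding empty groups, we have exactly $B:=K+2^r$ groups.

Group $b$ forms a *cell* together with four *ports* $p_b,p_b',q_b,q_b'$. Give $p_b,p_b'$ position $0$, give $q_b,q_b'$ position $K+1$, and give the group's cities positions $1,2,\dots$. Join any two vertices of a cell that have different positions. The weight of the edge is the distance between the positions.

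Link the cells by two sets of *connecting* edges of weight zero:

$$op_1,\ \ q_bp_{b+1}\ (b<B),\ \ q_Bh_1\qquad\text{and}\qquad o'p_1',\ \ q_b'p_{b+1}'\ (b<B),\ \ q_B'{*}.$$

Here $h_1,\dots,h_t,h_{t+1}=*$ is a path of weight zero whose vertices have degree two in $G$.

Finally, add an optional vertex $z_{a,k}$, called a *probe*, for each $a\le r$ and $k\le K$. In every cell whose group lies in $R_a$ and has at least $k$ cities, join $z_{a,k}$ to each vertex whose position differs from $k$. The weight of this edge is the distance from that position to $k$. A probe thus acts as a second vertex at position $k$ that is not adjacent to the first.

The shared variables are $\sigma_1,\dots,\sigma_r$, and both formulas require exactly one of them to be true. There are also two variables $\tau,\tau'$ of weight one.

- The early formula requires the first set of connecting edges. For each $a$ and each non-empty group $b$ contained in $R_a$, it has the clause "$\neg\sigma_a$, or $\tau$, or $p_bq_b$ is used".
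- The late formula requires the second set of connecting edges. It requires exactly one of $\tau'$ and the probe variables to be true, and it allows $z_{a,k}$ only if $\sigma_a$ is true.

The scheme has size $O(r(K+2^r))$.

We claim that every solution has weight at least $2B(K+1)+1$. Its path has an even number of edges leaving each cell, and four of them are connecting edges. At most one probe is on the path, so both edges of that probe go to the same cell. We regard the probe as part of that cell.

Within cell $b$, the path then consists of two subpaths whose ends are the four ports. If one of them joined $q_b$ to $q_b'$, it would be cut off from $o$, together with $*$ and the later cells. Each subpath therefore joins position $0$ to position $K+1$. Its weight is at least $K+1$, with equality only if its positions are strictly monotone.

This proves the claim if $\tau$ or $\tau'$ is true. Otherwise, some probe $z_{a,k}$ is used in a cell $b$ whose group lies in $R_a$, and $\sigma_a$ is true. The early formula makes the edge $p_bq_b$ one of the two subpaths. The other contains both the probe and the city at position $k$. It is not strictly monotone, and the claim follows.

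Now fix $a$ and $W\subseteq Z$, and set $\sigma_a$ true. Go from $o$ to $*$ through the unprimed ports, visiting the cities outside $W$ by increasing position in each cell. Return to $o'$ through the primed ports, visiting the cities of $W$ by decreasing position. If $R_a\subseteq W$, this is a solution with $\tau$ false and $\tau'$ true. Otherwise, choose a city of $R_a\setminus W$, say at position $k$ of cell $b$. Insert $z_{a,k}$ at position $k$ in the return subpath of that cell, which adds no weight, and set $\tau$ true and $\tau'$ false.

In both cases we have an ordered solution of weight $2B(K+1)+1$, with late weight $B(K+1)+e_{R_a}(W)$. For large enough $C_1$, Lemma 8 applies with exactly $n$ cities besides the depot, and with sets $E$, $L$, $X_{\sigma_a}$ that do not depend on $R_1,\dots,R_r$. The state at $*$ is $(*,W\cup L_a)$, where $L_a$ consists of $L$, the probes, the primed ports, $o'$, and the sets $X_{\sigma_{a'}}$ for $a'\ne a$. All the sets $L_a$ have the same size. Adding a large constant $\Lambda$ to the costs makes them metric, and (2) gives (4). □

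**Theorem 10.** *If an $(M,d)$-library is tight for all symmetric metric instances, then for every integer $r\ge1$,*

$$d+2\ \ge\ 2^{\,n-C_1r(\lceil\sqrt n\rceil+2^r)}\,M^{-1/r}.$$

*In particular, a single architecture needs dimension $2^{n-O(\sqrt n)}$. If $M\le n^k$ with $k\le n$, then $d+2\ge2^{\,n-k-O(n\log\log n/\log n)}$.*

*Proof.* Use Proposition 9 with $t=0$. The inequality is trivial if $m<1$, so assume $m\ge1$. Fix $\Phi$ in the library and $a\le r$. The functions $W\mapsto y_{*,W\cup L_a}$ for $y\in\Phi$, together with $1$ and $|W|$, span a space of dimension at most $d+2$. This space contains at most $d+2$ conjunctions.

If $\Phi$ is tight for the instance of $(R_1,\dots,R_r)$, then Lemma 3 and (4) place $e_{R_a}$ in this space. So $\Phi$ is tight for at most $(d+2)^r$ of the $2^{mr}$ tuples, and $M(d+2)^r\ge2^{mr}$. The two special cases follow by taking $r=1$ and $r=\lfloor\log n-2\log\log n\rfloor$. □

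Informally, each $\log n$ bits of information about the instance, enough to name one city, can save only about a factor of two in the dimension, apart from an overall factor $2^{o(n)}$.

### 4.3 Combining ALP and BCP

**Theorem 11.** *Let $1\le t\le n$. If $z_{\Phi,t}(c)=z^*(c)$ for all symmetric metric instances, then*

$$\dim\Phi\ \ge\ 2^{\,n-t-O(\sqrt n)}-2n.$$

*Proof.* Use Proposition 9 with $r=1$, again assuming $m\ge1$. Fix $R\subseteq Z$ and its instance $c$, and let $T_W$ be the optimal tour through $(*,W\cup L_1)$ given there.

By linear programming duality, $c=c^1+c^2+c^3$ for real vectors whose minima $z^1,z^2,z^3$ over $P_\Phi$, $Q_t$, $P_{HK}$, respectively, sum to $z^*(c)$. Every tour lies in all three polyhedra. Hence each $T_W$ has $c^k$-cost exactly $z^k$, and is an optimal tour for $c^k$, for $k=1,2,3$. Let $F_k(W)$ be the $c^k$-cost of the part of $T_W$ after $*$.

The architecture $\Phi$ is tight for $c^1$. By Lemma 3, $F_1(W)=y_{*,W\cup L_1}-y_{0,\emptyset}$ for some $y\in\Phi$. By Lemma 2, $\Phi_0$ is tight for $c^3$, so $F_3$ is an affine function of the incidence vector of $W$.

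For $F_2$, suppose $|W|=|W'|$, and exchange the parts of $T_W$ and $T_{W'}$ after $*$. The two tours share the segment $h_1,\dots,h_t,*$. Any $t+1$ consecutive vertices of a resulting walk are therefore consecutive in one of the tours. Both walks are $t$-cycle-free $n$-paths, so both have $c^2$-cost at least $z^2$. This forces $F_2(W)=F_2(W')$, and $F_2$ depends only on $|W|$.

The sum $F_1+F_2+F_3$ is the function in (4). Thus $e_R$ lies in the span of the restrictions of $\Phi$, the affine functions and the functions of $|W|$. This span does not depend on $R$, so $2^m\le\dim\Phi+2(m+1)\le\dim\Phi+2n$. □

## 5 Large libraries

A basis built from the lists of nearest neighbors, or from an optimal tour, can depend on $\Theta(n\log n)$ bits, which is beyond the reach of Theorem 10. We now accept a smaller exponent in order to handle much larger libraries. The resulting gap also survives rounding the bound up to an integer.

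**Theorem 12.** *There is a constant $\varepsilon>0$ such that the following hold for every fixed $\eta>0$ and all sufficiently large $n$.*

*i) For every $(2^{\varepsilon n^2},2^{\varepsilon n})$-library, there is a symmetric metric instance with integer costs of size $O(n^3)$ on which every member has $z_\Phi(c)\le z^*(c)-1$.*

*ii) For every $(2^{n^{2-\eta}},2^{n^{1-\eta}})$-library, there is a symmetric instance with costs in $\{0,1\}$ on which $z^*(c)=1$ and every member has $z_\Phi(c)=0$.*

The library sizes are close to best possible. There are only $2^{O(n^2\log n)}$ instances of the first kind and $2^{O(n^2)}$ of the second, and the one-dimensional architecture spanned by $J_c$ is tight for $c$.

The proof stores a large table in the edges of a small graph, so that a path can read any one row.

**Definition 13.** Let $T\in\{0,1\}^{r\times m}$ have rows $T_1,\dots,T_r$. A *reader* for $T$ with *base weight* $\beta$ is a weighted graph with terminals $p,q$ and all other vertices optional, together with one formula. Its variables include *selectors* $\sigma_1,\dots,\sigma_r$, which are unattached and have weight zero, and *outputs* $\omega_1,\dots,\omega_m$. Solutions are $p$-$q$ paths with assignments, as in Definition 7. We require that, when $\sigma_a$ is the only true selector, the minimum weight of a solution is $\beta$, and every solution of that weight has $\omega=T_a$.

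We place one reader on each side of $*$ and ask the two sides for contradictory parities. A good dual solution must then separate the two cases, much as an interpolant does in proof complexity [16]. We use Forster's theorem [8]: if a real matrix has the same strict signs as a $k\times k'$ matrix $A$ with entries $\pm1$, then its rank is at least $\sqrt{kk'}/\|A\|$, where $\|A\|$ is the spectral norm.

**Lemma 14.** *There is a constant $C_2$ with the following property. Suppose all $T\in\{0,1\}^{r\times m}$ have readers on a common vertex set, with base weight $\beta$ and formulas of size at most $\ell\le n/C_2$. Then there are symmetric instances $c_T$ with $z^*(c_T)=2\beta+1$, each of whose costs is $0$, $1$, $2\beta+1$ or a weight of the reader, for which the following holds. For any $\Lambda\ge0$ and any $(M,d)$-library with*

$$M(d+2)^{2r}<2^{rm}, \tag{5}$$

*there is a $T$ such that every member has $z_\Phi(c_T+\Lambda)\le z^*(c_T+\Lambda)-1$.*

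*Proof.* Form a scheme from an early and a late copy of the reader. Let $o$ be the early $p$ and $o'$ the late $q$. Join $*$ to the early $q$ and the late $p$ by edges of weight zero. Every solution is then ordered.

The selectors are shared, and exactly one must be true. Add shared variables $\xi_1,\dots,\xi_m$ and variables $\tau,\tau'$ of weight one. Writing $\omega,\omega'$ for the two outputs, add the early condition "$\tau$, or $\omega\cdot\xi$ is odd" and the late condition "$\tau'$, or $\omega'\cdot\xi$ is even". The scheme has size $O(\ell)$.

If both readers contribute weight $\beta$, then $\omega=\omega'$, so $\tau$ or $\tau'$ is true. Every solution therefore has weight at least $2\beta+1$. For each $a$ and $\xi$, this weight is attained by a solution with late weight $\beta+(T_a\cdot\xi\bmod2)$. Lemma 8 gives the instance $c_T$ and critical states $(*,U_{a,\xi})$ with this cost-to-go. These states do not depend on $T$.

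Say that $\Phi$ *serves* $T$ if $z_\Phi(c_T+\Lambda)=z^*(c_T+\Lambda)-\delta$ with $\delta<1$. Take an optimal $y\in\Phi$ in that case. By Lemma 3 and (2), the function

$$\xi\ \mapsto\ y_{*,U_{a,\xi}}-y_{0,\emptyset}-\Lambda(|U_{a,\xi}|+1)-\beta-\tfrac{1-\delta}{2}$$

is positive when $T_a\cdot\xi$ is odd and negative when it is even. It lies in a space of dimension at most $d+2$ that depends only on $\Phi$ and $a$.

Suppose $k$ different vectors occur as row $a$ of the tables served by $\Phi$. Their sign patterns form a $k\times2^m$ matrix with orthogonal rows, whose spectral norm is $2^{m/2}$. Forster's theorem gives $d+2\ge\sqrt k$. Hence $\Phi$ serves at most $(d+2)^{2r}$ tables. By (5), some table is served by no member of the library. □

*Proof of Theorem 12(i).* We construct a reader of size $O(m)$ for $r=m$. Its optional vertices are *row vertices* $\rho=2,\dots,3m$ and *column vertices* $(j,0),(j,1)$ for $j=1,\dots,m$.

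Join each $\rho$ to each $(j,b)$ by an edge of weight $(\rho-j)^2$. Add a penalty of $1$ to this weight if $\rho-j=2a$ for some $a\in\{1,\dots,m\}$ and $b\ne T_{aj}$. For each $a$, join $q$ to row vertex $2a+m$ with weight zero, and join $p$ to row vertex $2a$ with weight

$$8m^3-m\big((2a-1)^2+(2a)^2\big)\ \ge\ 0.$$

When $\sigma_a$ is the true selector, the formula requires these two edges. It also requires the visited row vertices to be exactly $2a,\dots,2a+m$, and the visited column vertices to be exactly the $(j,\omega_j)$. Whether $\rho$ is visited depends on whether $a$ lies in an interval determined by $\rho$. This can be read from two of the partial disjunctions $\sigma_1\vee\dots\vee\sigma_i$, so size $O(m)$ suffices.

In a solution, the $2m$ edges between row and column vertices pair the multiset

$$\{2a,\ 2a+1,2a+1,\ \dots,\ 2a+m-1,2a+m-1,\ 2a+m\}$$

with $\{1,1,\dots,m,m\}$. If two pairs $(\rho,j)$ and $(\rho',j')$ have $\rho<\rho'$ and $j>j'$, exchanging partners lowers the sum of squares by $2(\rho'-\rho)(j-j')>0$. The sum of squares is thus uniquely minimized by joining each $j$ to $2a+j-1$ and $2a+j$. These edges do form a $p$-$q$ path with the two required edges. Its weight is $8m^3$ plus the number of $j$ with $\omega_j\ne T_{aj}$. We have a reader with $\beta=8m^3$.

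Apply Lemma 14 with $m=\lfloor\varepsilon' n\rfloor$ for a small constant $\varepsilon'$. Choose an integer $\Lambda=O(n^3)$ that is at least every cost, so that all $c_T+\Lambda$ are metric. For sufficiently small $\varepsilon$, inequality (5) holds with $M=2^{\varepsilon n^2}$ and $d=2^{\varepsilon n}$. □

*Proof of Theorem 12(ii).* We construct a reader with all weights zero, using the induced matchings of Ruzsa and Szemerédi [19]. By Behrend's theorem [2], there is a set $\Gamma\subseteq\{1,\dots,r\}$ of size $m=r\,2^{-O(\sqrt{\log r})}$ in which $\gamma+\gamma''=2\gamma'$ implies $\gamma=\gamma'=\gamma''$. Index the columns of $T$ and the outputs by $\Gamma$.

The optional vertices are $u_\rho,u'_\rho$ for $\rho\le2r$, and column vertices $(j,0),(j,1)$ for $j\le3r$. Join each $u'_\rho$ to $u_\rho$, to $p$ and to all column vertices. Join all column vertices to $q$. For each $a\le r$ and $\gamma\in\Gamma$, join $u_{a+\gamma}$ to $(a+2\gamma,T_{a\gamma})$.

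When $\sigma_a$ is the true selector, the formula requires the visited optional vertices to be exactly

$$u'_{a+\gamma},\quad u_{a+\gamma},\quad(a+2\gamma,\omega_\gamma),\qquad\gamma\in\Gamma. \tag{6}$$

This amounts to computing $a$ in binary and shifting three bit vectors of length $O(r)$ by $a$, so size $O(r\log r)$ suffices.

If $\omega=T_a$, the triples (6) can be visited one after another, which gives a solution. Conversely, in any solution, $u_{a+\gamma}$ has a neighbor on the path of the form $(a+2\gamma',\omega_{\gamma'})$. This edge was created by some pair $(a'',\gamma'')$ with

$$a''+\gamma''=a+\gamma,\qquad a''+2\gamma''=a+2\gamma'.$$

Subtracting gives $\gamma+\gamma''=2\gamma'$. Hence $\gamma=\gamma'=\gamma''$ and $a''=a$, so $\omega_\gamma=T_{a\gamma}$. We have a reader with $\beta=0$.

Apply Lemma 14 with $\Lambda=0$ and $r=\lfloor\varepsilon'n/\log n\rfloor$ for a small constant $\varepsilon'$. Both $r$ and $m$ are $n^{1-o(1)}$, so (5) holds for large $n$. The resulting instance has costs in $\{0,1\}$ and optimal value $1$, and every member of the library has $z_\Phi\le0$. Equality holds because $y=0$ is feasible. □

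## 6 Conclusions

We have shown that a cost-independent linear approximation of the Bellman-Held-Karp table is tight for all asymmetric instances only if it keeps a constant fraction of the table's dimension. Restricting to symmetric metric costs, adding a fixed level of BCP, or choosing the basis from $o(n\log n)$ bits of information about the instance each saves at most a factor $2^{o(n)}$.

Several questions remain. We have not optimized the fraction $2^{-10}$ in Theorem 4, and we do not know whether it can be replaced by $1-o(1)$. For symmetric costs, the least dimension lies between $2^{n-O(\sqrt n)}$ and $O(n2^n)$. Theorems 4, 10 and 11 concern tight bounds, and they leave open whether dimension $(2-\varepsilon)^n$ suffices for a small constant relative error.

Our results also indicate where to look for compact approximations. They do not cover basis functions that depend on the whole cost matrix, such as the cost of a minimum spanning tree on the unvisited cities, or approximations that are nonlinear in their parameters. It would be useful to know how much either of these can gain.
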